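\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Comment}
\newtheorem{example}{Example}

\newcommand{\cs}{\mathcal{S}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\hs}{\hat\sigma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\In}{\mathrm{in}}

\title{Random Features and the Learning Curves of\\ Deep Convolutional Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many examples are needed to learn an infinitely wide random
convolutional network whose filters have constant size and whose depth is
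logarithmic in the number $n$ of pixels. The answer undergoes a phase
transition. It is $\Theta(n)$ for activations in the ordered phase,
$n^{\Theta(\log n)}$ for ReLU, and exponential in a power of $n$ in the chaotic
phase. For smooth activations at the critical point we find a universal power
law: the optimal error from $m$ examples is $m^{-1/(\ln n\,\ln\ln n)}+o(1)$,
regardless of the activation, the stride and the input distribution. The upper
bounds hold for all input distributions. The lower bounds hold for all learners
and all distributions with a small amount of pixel noise. The proofs relate
learning to the rate at which compositional random features repeat.
\end{abstract}

\section{Introduction}
A compositional kernel describes a randomly initialized neural network of
infinite width~\cite{ChoSaul,DFS,Novak}. In this way an architecture defines a
prior over functions, and a basic measure of its inductive bias is the number
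of examples needed to learn a function drawn from that prior. For convolutional
networks, this number tells us whether locality and depth overcome the curse of
dimensionality.

Earlier work treats two regimes. In the first, the depth is bounded while the
input dimension grows~\cite{Ghorbani,MisMei,Xiao}. In the second, the network is
fixed while the frequency or the number of examples tends to
infinity~\cite{Geifman,Cagnetta}. In the second regime
Cagnetta, Favero and Wyart~\cite{Cagnetta} found that the error decays with an
exponent inversely proportional to the input dimension, and concluded that wide
and deep convolutional networks generate functions that are too rich to learn
efficiently. For arbitrary input distributions, Daniely, Srebro and
Vardi~\cite{DSV} showed that random fully connected networks of constant depth
can be learned to any fixed error in polynomial time. They asked about
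convolutional networks, growing depth, and polynomial dependence on the inverse
error.

Networks for images have small filters, and reduce the resolution by a constant
factor again and again. Their depth therefore grows like the logarithm of the
number $n$ of pixels. We study this regime at infinite width. The answer depends
on the slope $\chi=\hs'(1)$ of the conjugate activation, the parameter that
separates the ordered and chaotic phases of signal propagation~\cite{Poole}.
The number of examples needed for a small fixed error $\epsilon$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Activation & Number of examples \\ \hline
ordered, $\chi<1$ & $\Theta(n)$, and $n\cdot\mathrm{poly}(1/\epsilon)$ if $\hs$ is analytic at $1$ \\
critical and smooth, $\chi=1$ & $(1/\epsilon)^{(1+o(1))\ln n\,\ln\ln n}$ \\
ReLU, $\chi=1$ & $\exp(\Theta(\ln^2 n))$ \\
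chaotic, $\chi>1$ & $\exp(n^{\beta+o(1)})$ for an explicit $\beta\in(0,1]$ \\ \hline
\end{tabular}
\end{center}
Kernel ridge regression attains these bounds under every input distribution. No
learner, trained networks included, can improve on them once each pixel is
replaced by noise with a small constant probability. The second row is a
scaling law that comes from the architecture alone, since its exponent contains
no parameter of the data. We also show that fully connected kernels need far
more examples to learn the same functions in the ordered and critical phases.

Our tool is the random feature scheme (RFS) of Daniely, Frostig, Gupta and
Singer~\cite{DFGS}. They observed that their features can be stored compactly as
paths in the architecture, and that repeated features can be merged. We show
that these two properties determine the learning curve. The worst-case error
from $m$ examples equals, within a factor of four, the fraction of $m$ random
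features that remain after merging. The logarithm of the sample complexity is
then essentially the space needed to store one feature, and our main work is to
compute this space.

Several ingredients have precedents. Liang and Tran-Bach~\cite{Liang} analyzed
fully connected kernels through branching processes, and Di Lillo et
al.~\cite{DiLillo} classified their spectra according to $\chi$. At bounded
depth, Xiao~\cite{Xiao} expressed the order of an eigenvalue through the
weighted length of a subgraph of the architecture. The two inequalities in
Theorem~\ref{thm:curve} adapt arguments of Mourtada and
Rosasco~\cite{Mourtada} and of Opper and Vivarelli~\cite{Opper}.

Sec.~\ref{sec:background} fixes the notation. Sec.~\ref{sec:curves} relates
learning to repeated features for general architectures.
Sec.~\ref{sec:conv} states the results for convolutional networks, and
Sec.~\ref{sec:length} proves them. Sec.~\ref{sec:fc} gives the comparison with
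fully connected kernels.

The results have some limits. The networks are infinitely wide and have no
pooling, and the filter width is a multiple of the stride. The critical power
law is asymptotic in $n$ and describes errors that stay bounded away from zero.
It is thus consistent with the behavior at fixed $n$ found in~\cite{Cagnetta}.

\section{Background and notation}\label{sec:background}
A \emph{conjugate activation} is a series $\hs(\rho)=\sum_{j\ge0}a_j\rho^j$ with
$a_j\ge0$ and $\sum_ja_j=1$. A \emph{skeleton} $\cs$ is a directed acyclic graph
with $n$ input nodes and one output node. Each internal node $v$ has a conjugate
activation $\hs_v$ and a set $\In(v)$ of incoming neighbors. Input node $i$
carries a base kernel on the $i$th coordinate, and an internal node carries
\[
k_v=\hs_v\Big(\frac1{|\In(v)|}\sum_{u\in\In(v)}k_u\Big).
\]
The kernel of the output node is denoted $k_\cs$. It is the covariance of the
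infinitely wide random network with architecture $\cs$~\cite{DFS,Novak}.

We use either one of two base spaces from~\cite{DFGS} for all coordinates. A
\emph{real} pixel is a point of the complex unit circle, with kernel
$\mathrm{Re}(x\overline{x'})$. A \emph{categorical} pixel is a $q$th root of
unity, $q\ge2$, with kernel $\mathbf 1[x=x']$. Spheres of higher dimension are
discussed in Comment~\ref{rem:sphere}.

\paragraph{Random features.}
We describe the RFS of~\cite{DFGS} in terms of particles. One particle starts at
the output node. A particle at an internal node $v$ has $j$ ordered children
with probability $a_j$, the $j$th coefficient of $\hs_v$. Each child is placed
at an independent uniform node of $\In(v)$. Particles at input nodes are called
\emph{leaves}. Each leaf draws an independent exponent, which is uniform in
$\{\pm1\}\subset\mathbb Z$ for real pixels and uniform in $\mathbb Z_q$ for
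categorical ones. Let $\omega_i$ be the sum of the exponents at input $i$. The
resulting feature is $\psi_\omega(\x)=\prod_ix_i^{\omega_i}$, and
$k_\cs(\x,\x')=\E\,\psi_\omega(\x)\overline{\psi_\omega(\x')}$. The functions
$\psi_\omega$ are orthonormal under the uniform distribution.

Let $Z$ be the number of leaves and $V$ the set of inputs that they occupy. We
will often use the following consequence of the definition.
\begin{quote}
$(\ast)$ Given the positions of all particles, the $\omega_i$ are independent.
For $i\in V$, no value of $\omega_i$ has probability above $1/2$.
\end{quote}
Assume that $p=\Pr[Z>0]$ is positive. \emph{From now on the scheme is
conditioned on $Z>0$}, unless we say otherwise. Let $\mu$ be the resulting law
of $\omega$. Then
\[
k_\cs=(1-p)+p\,k,\qquad
k(\x,\x')=\sum_\omega\mu(\omega)\,\psi_\omega(\x)\overline{\psi_\omega(\x')}.
\]

\paragraph{The learning problem.}
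The random network has the law of $\sqrt{1-p}\,g+\sqrt p\,f$, where $g$ is a
standard Gaussian and $f$ is an independent centered Gaussian process with
covariance $k$. The first term does not depend on the input, and in deep
networks it can dominate. We therefore take $f$ as the target. Note that
$\E f(\x)^2=1$.

The learner sees $m$ independent inputs $\x_j\sim\cd$, each labeled by $f(\x_j)$
plus independent standard Gaussian noise. The \emph{learning curve}
$\ce_\cd(m)$ is the least value of $\E(\hat f(\x)-f(\x))^2$ over all learners,
where $\x\sim\cd$ is a fresh input. It is nonincreasing in $m$ and lies in
$[0,1]$. The optimal learner is the posterior mean, which is kernel ridge
regression with $k$.

For $0<\eta\le1$, we call $\cd$ \emph{$\eta$-smoothed} if it is obtained from
some distribution by replacing each pixel, independently with probability
$\eta$, by a uniform one. The case $\eta=1$ is the uniform distribution.

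\section{Learning curves and repeated features}\label{sec:curves}
The \emph{description length} of a random feature is $\iota=-\ln\mu(\omega)$. We
also need a version that sees only part of the feature. Let $A\subseteq[n]$
contain each input with probability $\eta$, independently of everything else.
Let $\omega_A$ be the restriction of $\omega$ to $A$, let $\mu_A$ be its law
given $A$, and set $\iota_\eta=-\ln\mu_A(\omega_A)$. We have
$0\le\iota_\eta\le\iota$ and $\iota_1=\iota$.

\begin{theorem}[Learning Curves]\label{thm:curve}
For every skeleton and all $m\ge1$ and $\lambda\ge1$,
\begin{align}
\ce_\cd(m)&\le(1+1/\lambda)\;\E\min\{1,\lambda e^{\iota}/m\}
  &&\text{for every }\cd,\label{eq:upper}\\
\ce_\cd(m)&\ge\E\,\frac1{1+me^{-\iota_\eta}}
  &&\text{for every $\eta$-smoothed }\cd.\label{eq:lower}
\end{align}
\end{theorem}

\begin{proof}
Let $K$ be the Gram matrix of $k$ on $\x_1,\dots,\x_m$, let
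$\mathbf k=(k(\x_j,\x))_j$, and put
$v_\lambda=1-\mathbf k^\top(K+\lambda I)^{-1}\mathbf k$. The posterior variance
of $f(\x)$ is $v_1$, so $\ce_\cd(m)=\E v_1$. Also $0\le v_1\le v_\lambda\le1$.

Let $K'$ be the Gram matrix of all $m+1$ points, with $\x$ last. By the Schur
complement formula, the last diagonal entry of $(K'+\lambda I)^{-1}$ is
$1/(v_\lambda+\lambda)$. Hence that of $K'(K'+\lambda I)^{-1}$ is
$v_\lambda/(v_\lambda+\lambda)\ge v_1/(1+\lambda)$. The points are exchangeable,
so
\[
\E v_1\le\frac{1+\lambda}{m+1}\,\E\tr\big[K'(K'+\lambda I)^{-1}\big].
\]
Write $K'=\sum_\omega\mu(\omega)z_\omega z_\omega^*$, where $z_\omega$ lists the
values of $\psi_\omega$ and $\|z_\omega\|^2=m+1$. Since
$K'\succeq\mu(\omega)z_\omega z_\omega^*$,
\[
\mu(\omega)\,z_\omega^*(K'+\lambda I)^{-1}z_\omega
\le\min\{1,(m+1)\mu(\omega)/\lambda\}.
\]
Summing over $\omega$ gives~\eqref{eq:upper}.

For the lower bound, let
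$\phi(\x)=(\sqrt{\mu(\omega)}\,\psi_\omega(\x))_\omega\in\ell^2$ and
$B=I+\sum_j\phi(\x_j)\phi(\x_j)^*$. The Woodbury identity gives
$v_1=\phi(\x)^*B^{-1}\phi(\x)$. Fix the training inputs, the set $A$ of replaced
pixels of $\x$, and the pixels of $\x$ outside $A$. Grouping the coordinates of
$\phi(\x)$ by the value $\theta$ of $\omega_A$, we get
$\phi(\x)=\sum_\theta\psi_\theta(\x_A)\,e_\theta$. The vectors $e_\theta$ do not
depend on $\x_A$, and
\[
\|e_\theta\|^2=\mu_A(\theta),\qquad|\phi(\x_j)^*e_\theta|\le\mu_A(\theta).
\]
We average over the uniform vector $\x_A$ and use Cauchy--Schwarz:
\[
\E_{\x_A}v_1=\sum_\theta e_\theta^*B^{-1}e_\theta
\ge\sum_\theta\frac{\|e_\theta\|^4}{e_\theta^*Be_\theta}
\ge\sum_\theta\frac{\mu_A(\theta)}{1+m\mu_A(\theta)}.
\]
Averaging over $A$ gives~\eqref{eq:lower}.
\end{proof}

\begin{corollary}[De-duplication]
Let $N(m)$ be the expected number of distinct features among $m$ independent
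draws from $\mu$. Then
\[
\frac{N(m)}{2m}\le\ce_{\mathrm{uniform}}(m)\le\sup_\cd\ce_\cd(m)\le\frac{4N(m)}m.
\]
\end{corollary}
\begin{proof}
Let $\Phi=\sum_\omega\min\{\mu(\omega),1/m\}$. By Theorem~\ref{thm:curve} with
$\lambda=\eta=1$, both errors lie in $[\Phi/2,2\Phi]$. Moreover
$N(m)=\sum_\omega(1-(1-\mu(\omega))^m)$ lies in $[(1-1/e)m\Phi,\,m\Phi]$.
\end{proof}

We will mostly use Theorem~\ref{thm:curve} in the following form. For every $t$,
\begin{equation}\label{eq:sandwich}
\Pr[\iota_\eta>t]-me^{-t}\;\le\;\ce_\cd(m)\;\le\;\Pr[\iota>t]+3\sqrt{e^t/m}.
\end{equation}
The left inequality, for $\eta$-smoothed $\cd$, follows from $1/(1+y)\ge1-y$.
The right one is trivial for $m<e^t$, and otherwise follows by taking
$\lambda=\sqrt{m/e^t}$.

\begin{remark}[Embedding dimension]
The description length also determines how many features are needed. We can write
$f=\sum_\omega\sqrt{\mu(\omega)}\,(g_\omega\mathrm{Re}\,\psi_\omega+g'_\omega\mathrm{Im}\,\psi_\omega)$
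with independent standard Gaussians. Keeping only the features that occur among
$m$ draws leaves, under every $\cd$, an expected error of
$\sum_\omega\mu(\omega)(1-\mu(\omega))^m\le\E\min\{1,e^\iota/m\}$. Conversely,
let $P$ be the orthogonal projection onto any space of dimension $m$ under the
uniform distribution. Then
\begin{equation}\label{eq:dimension}
\E\|f-Pf\|^2=\sum_\omega\mu(\omega)\big(1-\|P\psi_\omega\|^2\big),
\qquad\sum_\omega\|P\psi_\omega\|^2\le m,
\end{equation}
so the error is at least $\Pr[\iota>t]-me^{-t}$. The sample sizes in the table
are therefore also the optimal worst-case embedding dimensions, and the RFS
attains them.
\end{remark}

\section{Learning curves of convolutional skeletons}\label{sec:conv}
Fix an image dimension $d\ge1$, a stride $b\ge2$, and a filter width $w$ that is
a multiple of $b$. The skeleton $\cs_L$ has layers $0,\dots,L$, each a subset of
$\mathbb Z^d$. Layer $L$ consists of the output node $0$. A node $v$ of layer
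$l\ge1$ receives edges from the nodes $bv+u$ of layer $l-1$, where the
\emph{offset} $u$ ranges over $\{0,\dots,w-1\}^d$. The nodes of layer $0$ are the
inputs. Filters overlap when $w>b$. We write $s=b^d$ and $F=w^d$. The part of
$\cs_L$ below a node of layer $l$ is a translate of $\cs_l$.

\begin{lemma}\label{lem:geometry}
A walk of $j$ steps down from a node, with independent uniform offsets, ends at
any given node with probability at most $s^{-j}$. It has at most $Fs^j$ possible
endpoints. A given node lies below at most $F$ nodes of each layer. In
particular, $s^L\le n\le Fs^L$.
\end{lemma}
\begin{proof}
The walk from $v$ ends at $b^jv+\sum_{i<j}b^iu_i$. Since $b$ divides $w$, we can
write $u_i=u_i'+bu_i''$, with $u_i'$ uniform in $\{0,\dots,b-1\}^d$ and
independent of $u_i''$. The sum $\sum_ib^iu_i'$ is uniform on $s^j$ values,
which gives the first claim. The next two hold because every coordinate of
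$\sum_ib^iu_i$ lies in $[0,wb^j)$.
\end{proof}

All internal nodes have the same conjugate activation $\hs$. We assume that
$\hs$ is not affine and that $\sum_jj^{1+\delta}a_j<\infty$ for some
$\delta\in(0,1]$. Let $\chi=\hs'(1)$, so that $\chi^L$ is the complexity of
$\cs_L$ in the sense of~\cite{DFGS}. Constants, denoted $c$ and $C$ or hidden in
asymptotic notation, may depend on all fixed parameters but never on $L$, $m$ or
the input distribution.

\begin{theorem}[Phase Diagram]\label{thm:main}
Fix $\eta\in(0,1]$ and $\epsilon\in(0,1)$. For each $L$, let $\ce_L$ be the
learning curve of $\cs_L$ under an arbitrary $\eta$-smoothed distribution, and
let $m_L(\epsilon)$ be the least $m$ with $\ce_L(m)\le\epsilon$. The following
hold as $L\to\infty$.
\begin{enumerate}
\item If $\chi<1$ and $\epsilon<\eta/4$, then $m_L(\epsilon)=\Theta(n)$. If in
addition $\hs$ has radius of convergence greater than one, then there is $a>0$
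such that $c\,n/m\le\ce_L(m)\le C(n/m)^a$ for all $m\ge n$.
\item If $\chi=1$ and $\hs''(1)<\infty$, then
\[
\sup_{m\ge1}\Big|\,\ce_L(m)-m^{-1/(\ln n\,\ln\ln n)}\Big|\longrightarrow0.
\]
\item If $\hs(1-u)=1-u+(a+o(1))u^{1+\alpha}$ as $u\downarrow0$, with $a>0$ and
$0<\alpha<1$, then $\ln m_L(\epsilon)=\Theta\big((\ln n)^{1/\alpha}\big)$.
\item If $1<\chi<s$, then
$\ln m_L(\epsilon)=\Theta(\chi^L)=\Theta(n^{\ln\chi/\ln s})$. If $\chi\ge s$,
then $\ln m_L(\epsilon)=n^{1+o(1)}$.
\end{enumerate}
All the upper bounds hold for arbitrary input distributions.
\end{theorem}

\begin{example}[Gaussian layers]
For $\hs(\rho)=e^{a(\rho-1)}$ we have $\chi=a$. As $a$ passes through one, the
sample complexity jumps from linear, to $n^{(1+o(1))\ln(1/\epsilon)\ln\ln n}$,
to exponential in a power of $n$.
\end{example}

\begin{example}[ReLU]
Here $\hs(\rho)=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$, which
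falls under case~3 with $\alpha=1/2$. So $n^{\Theta(\ln n)}$ examples are needed.
A bias of relative variance $\beta\in(0,1)$ changes the activation to
$\hs(\beta+(1-\beta)\rho)$, whose slope is $1-\beta$. Any fixed bias thus makes
the sample complexity linear in $n$.
\end{example}

For uniform inputs we can also identify the whole curve in cases~3 and~4. The
family tree of the particles is a Galton--Watson tree with offspring law
$(a_j)$, and it is independent of the offsets. Let $p_l$ be the unconditioned
probability that it survives $l$ generations, and let $\zeta_l=\chi^l/p_l$. Then
$\E Z=\zeta_L$. Classical theorems say that in cases 2--4 the ratio $Z/\zeta_L$
converges in distribution to an almost surely positive variable $W$:
\begin{itemize}
\item In case 2, $\zeta_L\sim\hs''(1)L/2$ and $W$ is exponential with mean one
(Kolmogorov and Yaglom, see~\cite{LPP}).
\item In case 3, $\zeta_L\sim(a\alpha L)^{1/\alpha}$ and
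$\E e^{-uW}=1-u(1+u^\alpha)^{-1/\alpha}$ (Slack~\cite{Slack}).
\item In case 4, $\zeta_L\sim C\chi^L$, and $W$ is the limit of the population
martingale, conditioned on survival and scaled to mean one (Kesten and Stigum,
see~\cite{LPP}).
\end{itemize}

\begin{theorem}[Limit Curves]\label{thm:limit}
Assume case~3, or case~4 with $\chi<s$, and let the inputs be uniform. There is
$\kappa>0$ such that
$\ce_L\big(\lceil e^{\kappa t\zeta_L}\rceil\big)\to\Pr[W>t]$ for every $t>0$
with $\Pr[W=t]=0$.
\end{theorem}

\section{The description length of a random feature}\label{sec:length}
By~\eqref{eq:sandwich}, both theorems are statements about $\iota$ and
$\iota_\eta$. Many runs of the scheme give the same feature, and exponents can
cancel, so we do not compute $\mu(\omega)$ directly. We construct a code for
$\omega$ instead. In cases~2 and~3, and in case~4 with $\chi<s$, we show that
its expected length is asymptotically optimal. This forces its actual length to
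be close to $\iota$.

Call a particle \emph{useful} if it is a leaf or has a leaf among its
descendants. The useful particles form the \emph{reduced tree}~\cite{FSS}. Let
$R_l$ be their number in layer $l$, so that $R_0=Z$ and $R_L=1$. Before
conditioning, $R_l$ has mean $\chi^{L-l}p_l$. Therefore
\begin{equation}\label{eq:meanR}
\E R_l=\zeta_L/\zeta_l.
\end{equation}
A useful particle of layer $l$ and its descendants form a \emph{cluster}. Given
the reduced tree in layers $l,\dots,L$ and the positions of its particles, the
$R_l$ clusters are translates of independent runs of the scheme on $\cs_l$, each
conditioned to have a leaf. Let $\omega^{(i)}$, $\iota^{(i)}$ and $Z^{(i)}$ be
the feature, the description length and the number of leaves of the $i$th of
these runs.

For $0\le l<L$, list the useful particles of layer $l$ in depth-first order, and
let $v_1,\dots,v_{R_l}$ be their positions. Put $G_1=L-l$. For $i\ge2$, let
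$l+G_i$ be the layer of the last common ancestor of particles $i-1$ and $i$. The
path from the root to particle $i$ adds exactly $G_i$ edges to the earlier
paths. Counting edges gives
\[
\Lambda_l:=\sum_{j=l}^{L-1}R_j=\sum_{i\ge1}G_i,\qquad
X_l:=\sum_{j=l}^{L-1}(R_j-1)=\sum_{i\ge2}G_i.
\]
The code below spends about $\ln s$ on each edge. In case~2, layer $j$ has about
$WL/j$ useful particles. The total is then about $WL\ln L\,\ln s$, which
explains the exponent in the power law.

\begin{lemma}\label{lem:code}
For $0\le l<L$ and $0<\gamma\le1$, let
\[
J=\Lambda_l\ln s+\gamma X_l+R_l\ln(2F^2/\gamma)+\sum_{i=1}^{R_l}\iota^{(i)}.
\]
Then $\E e^{\iota-J}\le1$. If $\E J<\infty$, then for every $\eta\in(0,1]$,
\begin{equation}\label{eq:close}
\E\iota_\eta\le\E J\qquad\text{and}\qquad
\E|\iota_\eta-J|\le\E J-\E\iota_\eta+2.
\end{equation}
\end{lemma}
\begin{proof}
The feature $\omega$ is determined by the record
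$\big(R_l,(G_i,v_i,\omega^{(i)})_{i\le R_l}\big)$. Give this record the weight
\[
2^{-R_l}\;\prod_{i\ge2}\gamma e^{-\gamma G_i}\;
\prod_{i\ge1}\frac{e^{-\iota^{(i)}}}{F^2s^{G_i}}\;\ge\;e^{-J}.
\]
By Lemma~\ref{lem:geometry}, $v_1$ has at most $Fs^{G_1}$ possible values. Given
$v_{i-1}$ and $G_i$, the common ancestor has at most $F$ possible positions, so
$v_i$ has at most $F^2s^{G_i}$ possible values. Also
$\sum_{g\ge1}\gamma e^{-\gamma g}\le1$, and $e^{-\iota^{(i)}}$ sums to one over
the values of $\omega^{(i)}$. Hence the weights of all possible records sum to
at most one.

Let $Q(\omega)$ be the total weight of the records that give $\omega$. Then
$\E e^{\iota-J}\le\E[Q(\omega)/\mu(\omega)]\le1$, as in Barron's
lemma~\cite{Barron}. The same bound holds for $\iota_\eta\le\iota$. The first
part of~\eqref{eq:close} follows by Jensen's inequality, and the second from
$|y|\le-y+2e^y$.
\end{proof}

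Lower bounds require the leaves to occupy many different inputs. Put
$M_L=\big(\sum_{j=0}^L(\chi/s)^{\delta j}\big)^{1/\delta}$, which is bounded when
$\chi<s$.

\begin{lemma}\label{lem:distinct}
In cases 2--4, for every $\epsilon'>0$ there is $c>0$ such that
$\Pr\big[\,|V|\ge c\,\zeta_L/M_L\big]\ge1-\epsilon'$ for all large $L$.
\end{lemma}
\begin{proof}
For an integer $M\ge1$, let $Z'$ count the leaves that share their input with at
least $M$ other leaves. We use the size-biased tree~\cite{LPP}. It has one marked
leaf, whose ancestor in layer $j$ has $\xi_j$ children. The $\xi_j$ are
independent with $\Pr[\xi_j=r]=ra_r/\chi$, and all unmarked children start
independent unconditioned trees. If $Y$ is the number of other leaves at the
input of the marked leaf, then $\E Z'=\zeta_L\Pr[Y\ge M]$.

An unmarked child of the ancestor in layer $j$ has $\chi^{j-1}$ leaves on
average. By Lemma~\ref{lem:geometry}, each of them lands at the marked input with
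probability at most $s^{-j}$. So
$\E[Y\mid\xi]\le\sum_j\xi_j\chi^{j-1}s^{-j}$. The function $y^\delta$ is concave
and subadditive, and $\E\xi_j^\delta<\infty$. Therefore
$\E Y^\delta\le CM_L^\delta$ and $\E Z'\le C\zeta_L(M_L/M)^\delta$.

Since $W>0$, there is $t>0$ with $\Pr[Z<2t\zeta_L]\le\epsilon'/2$ for large $L$.
Take $M=\lceil C'M_L\rceil$, with $C'$ so large that
$\Pr[Z'>t\zeta_L]\le\epsilon'/2$. Outside these two events,
$|V|\ge(Z-Z')/M\ge t\zeta_L/M$.
\end{proof}

The last lemma shows that in case~2 the feature retains almost all the
information in the paths, even when only its restriction to $A$ is seen.

\begin{lemma}\label{lem:entropy}
In case 2, $\E\iota_\eta\ge(1-o(1))\,L\ln L\,\ln s$.
\end{lemma}
\begin{proof}
Fix $l\ge1$. Let $T$ be the shape of the reduced tree in layers $l,\dots,L$, and
let $U=(v_1,\dots,v_{R_l})$. Write $H$ for Shannon entropy. Since $A$ is
independent of $(T,U)$, the chain rule gives
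\begin{equation}\label{eq:chain}
\E\iota_\eta=H(\omega_A\mid A)\ge H(U\mid T)-H(U\mid\omega_A,A,T).
\end{equation}
Given $T$ and the first $i-1$ paths, the $i$th path makes $G_i$ fresh steps. By
Lemma~\ref{lem:geometry}, every value of $U$ has conditional probability at most
$s^{-\Lambda_l}$. Hence $H(U\mid T)\ge\E\Lambda_l\ln s$.

Call $v_i$ \emph{visible} if $\omega_A$ is nonzero at some input below $v_i$.
Given the positions of all particles, $(\ast)$ shows that $v_i$ is invisible
with probability at most $(1-\eta/2)^r$, where $r$ is the number of inputs
occupied by its cluster. The clusters are independent of $T$. So, given $T$,
each $v_i$ is invisible with probability at most $\beta_l$, the mean of
$(1-\eta/2)^{|V|}$ for the skeleton $\cs_l$. By Lemma~\ref{lem:distinct},
$\beta_l\to0$ as $l\to\infty$.

Given $(\omega_A,A,T)$, we describe $v_1,v_2,\dots$ in order. One bit says
whether $v_i$ is visible. If it is, then it is one of the at most $F$ nodes of
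layer $l$ above some nonzero coordinate of $\omega_A$, and there are at most $Z$
such coordinates. If it is not, then it has at most $F^2s^{G_i}$ possible values,
as in Lemma~\ref{lem:code}. Therefore
\[
H(U\mid\omega_A,A,T)\le\E\big[R_l\ln(2F^2Z)\big]+\beta_l\,\E\Lambda_l\ln s.
\]
In case~2 we have $\E Z^2=(1+\hs''(1)L)/p_L=O(L^2)$. Since $1\le R_l\le Z$,
Jensen's inequality and~\eqref{eq:meanR} give
\[
\E[R_l\ln Z]\le\E R_l\cdot\ln\frac{\E[R_lZ]}{\E R_l}
\le\E R_l\cdot\ln\E Z^2\le\frac{CL\ln L}{l},
\]
with $C$ independent of $l$. By~\eqref{eq:meanR},
$\E\Lambda_l\sim L\ln L$ for fixed $l$. Thus~\eqref{eq:chain} yields
\[
\liminf_{L\to\infty}\frac{\E\iota_\eta}{L\ln L\,\ln s}\ge1-\beta_l-\frac Cl.
\]
Now let $l\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
When $l=0$, each $\iota^{(i)}$ equals the constant $\ln2$ or $\ln q$.

\emph{Case 1.} For $y\in[0,1]$ we have
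$0\le(1-y)^j-1+jy\le(jy)^{1+\delta}$. Since $p_{l+1}=1-\hs(1-p_l)$, it follows
that $\chi p_l-Cp_l^{1+\delta}\le p_{l+1}\le\chi p_l$. Together with
$0<p_l\le\chi^l$, this gives $1\le\zeta_{l+1}/\zeta_l\le1+C\chi^{\delta l}$.
Hence $\zeta_L/\zeta_l\le1+C\chi^{\delta l}$ for all $l\le L$. So $\zeta_L\le C$
and, by~\eqref{eq:meanR}, $\E X_0\le C$.

A given input is occupied with probability at most $\zeta_Ls^{-L}\le C/n$. So
$\mu_A(\theta)\le C/n$ for every $\theta\ne0$. By $(\ast)$,
$\Pr[\omega_A\ne0]\ge\eta/2$. Now~\eqref{eq:lower} gives
$\ce_L(m)\ge(\eta/2)/(1+Cm/n)$, which proves both lower bounds.

For the upper bounds, apply Lemma~\ref{lem:code} with $l=0$ and $\gamma=1$.
Since $\Lambda_0=L+X_0$ and $Z\le X_0+1$, we have $J\le\ln n+C(1+X_0)$.
By~\eqref{eq:upper} and $\E e^{\iota-J}\le1$, for every $y>0$,
\begin{equation}\label{eq:ordered}
\ce_L(m)\le2\Pr[X_0>y]+2ne^{C(1+y)}/m.
\end{equation}
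Markov's inequality now gives $m_L(\epsilon)=O(n)$.

Suppose that the radius of convergence exceeds one. It suffices to find $z>1$
with $\E z^{X_0}\le C$. Indeed, the power bound then follows
from~\eqref{eq:ordered}, with $y$ a small multiple of $\ln(m/n)$. For an
unconditioned run on $\cs_l$, let
$u_l=\E\big[z^{\Lambda_0}\mathbf 1[Z>0]\big]$. Then $u_0=1$ and
\[
u_{l+1}=\hs(1-p_l+zu_l)-\hs(1-p_l)\le zu_l\,\hs'(1+zu_l).
\]
Choose $r>0$ such that $1+r$ is below the radius of convergence and
$\chi_1:=\hs'(1+r)<1$. Choose $l_0$ with $p_{l_0}<r/4$. At $z=1$ we have
$u_l=p_l$. By continuity of the recursion, there is $z\in(1,2)$ with $z\chi_1<1$
and $u_{l_0}\le r/2$. By induction $u_{l+1}\le z\chi_1u_l$ for $l\ge l_0$, so
$\sum_lu_l<\infty$. For these $l$ we also have $u_{l+1}\le z\chi u_l(1+Cu_l)$.
Hence $u_L\le C(z\chi)^L$, and $\E z^{X_0}=u_Lz^{-L}/p_L\le C\zeta_L\le C$.

\emph{Case 2.} Let $h=\ln n\,\ln\ln n$, so that $h\sim L\ln L\,\ln s$. Given
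$R_j$, the variable $p_jZ$ is a sum of $R_j$ independent terms $p_jZ^{(i)}$. Each
has mean one and second moment $p_j(1+\hs''(1)j)\le C$. Therefore
\[
\E|R_j-p_jZ|\le C\sqrt{\E R_j}\le C\sqrt{L/(j+1)}.
\]
Summing over $j<L$ gives $\E\big|\Lambda_0-Z\sum_{j<L}p_j\big|=O(L)$. Since
$\zeta_L\sum_{j<L}p_j\sim L\ln L$, the ratio $\Lambda_0\ln s/h$ converges in
distribution to $W$, and its mean tends to one.

Apply Lemma~\ref{lem:code} with $l=0$ and $\gamma=1/\ln L$. Then
$\E|J-\Lambda_0\ln s|=O(L\ln\ln L)=o(h)$, so $\E J\sim h$.
Lemma~\ref{lem:entropy} and~\eqref{eq:close} give $\E|\iota_\eta-J|=o(h)$. This
holds for $\eta=1$ as well. So both $\iota_\eta/h$ and $\iota/h$ converge in
distribution to an exponential variable with mean one.

By~\eqref{eq:sandwich}, $\ce_L(\lceil e^{th}\rceil)\to e^{-t}$ for every $t>0$.
These functions of $t$ are nonincreasing with values in $[0,1]$, and their limit
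decreases continuously from $1$ to $0$. The convergence is therefore uniform in
$t\ge0$, which is the claim.

\emph{Cases 3 and 4.} Given $A$, at most $e^t$ values $\theta$ have
$\mu_A(\theta)\ge e^{-t}$. By $(\ast)$, each of them satisfies
$\Pr[\omega_A=\theta,\ |V\cap A|\ge j\mid A]\le2^{-j}$. Hence
\[
\Pr[\iota_\eta\le j/2]\le\Pr[\,|V\cap A|<j\,]+e^{j/2}2^{-j}.
\]
Given $V$, the size of $V\cap A$ is binomial. Also $\zeta_L/M_L\to\infty$: it is
$\Theta(\zeta_L)$ if $\chi<s$, and at least $s^L/(L+1)^{1/\delta}$ otherwise. So
Lemma~\ref{lem:distinct} shows that for every $\epsilon'>0$ there is $c>0$ with
\begin{equation}\label{eq:long}
\Pr[\iota_\eta>c\,\zeta_L/M_L]\ge1-\epsilon'\qquad\text{for all large }L.
\end{equation}
By~\eqref{eq:sandwich}, $\ln m_L(\epsilon)=\Omega(\zeta_L/M_L)$. This proves the
lower bounds.

In both cases $\sum_j1/\zeta_j<\infty$, so $\E\Lambda_0=O(\zeta_L)$
by~\eqref{eq:meanR}. Lemma~\ref{lem:code} with $l=0$ and $\gamma=1$ gives
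$\E\iota=O(\zeta_L)$. By Markov's inequality and~\eqref{eq:sandwich},
$\ln m_L(\epsilon)=O(\zeta_L)$. Finally, let $\chi\ge s$. With probability at
least $1-1/n$ we have $Z\le n\zeta_L\le n^C$, and then $\omega$ lies in a fixed
set of size $N=e^{O(n\ln n)}$. Thus $\Pr[\iota>\ln(nN)]\le2/n$, and
$\ln m_L(\epsilon)=O(n\ln n)$.

None of the upper bounds used smoothing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\kappa_l\zeta_l$ be the mean description length for $\cs_l$. The previous
proof shows that $\kappa_l$ is bounded. Put $\tau_l=\sum_{j\ge l}1/\zeta_j$,
which tends to zero. Fix $l$, apply Lemma~\ref{lem:code} with $\gamma=1$, and
let $\Sigma=\sum_i\iota^{(i)}$. Then
\[
0\le J-\Sigma\le C\Lambda_l,\qquad\E\Lambda_l\le\tau_l\zeta_L,\qquad
\E\Sigma=\kappa_l\zeta_L.
\]
By~\eqref{eq:close}, $\kappa_L\le\kappa_l+C\tau_l$ for all $L>l$. Hence
$\limsup\kappa_L\le\liminf\kappa_l$, and the sequence has a limit $\kappa$. This
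limit is positive by~\eqref{eq:long}.

The second part of~\eqref{eq:close} gives
$\E|\iota-J|\le(\kappa_l-\kappa_L+C\tau_l)\zeta_L+2$. Next,
\[
\Sigma-\kappa_lZ=\sum_{i=1}^{R_l}\big(\iota^{(i)}-\kappa_lZ^{(i)}\big).
\]
Given $R_l$, the terms are independent and centered, and their common law does
not depend on $L$. By the law of large numbers in $L^1$, for every $\epsilon'>0$
there is $C'$ such that a sum of $r$ such terms has mean absolute value at most
$\epsilon'r+C'$. Since $\E R_l\le\zeta_L\to\infty$, we get
$\E|\Sigma-\kappa_lZ|=o(\zeta_L)$. Altogether,
\[
\limsup_{L\to\infty}\frac{\E|\iota-\kappa Z|}{\zeta_L}
\le2|\kappa_l-\kappa|+2C\tau_l.
\]
Letting $l\to\infty$ shows that $\iota/(\kappa\zeta_L)$ converges in
distribution to $W$. The theorem follows from~\eqref{eq:sandwich}.
\end{proof}

\begin{remark}[Pixels on a sphere]\label{rem:sphere}
Let the pixels lie on $\mathbb S^{r-1}$ for a fixed $r\ge3$, with the inner
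product as base kernel. Then $k$ is a mixture, over lists of leaf positions, of
kernels with unit diagonal and rank at most $r^Z$. The proof
of~\eqref{eq:upper} applies with $\iota$ replaced by $\iota'+Z\ln r$, where
$\iota'$ is the description length of the list. The record with $l=0$ determines
the list, so $\E e^{\iota'-J}\le1$. The term $Z\ln r$ changes only the constant
cost per leaf in $J$. Thus for $\chi<s$ the upper bounds of
Theorem~\ref{thm:main} hold on spheres too. Distributions on a great circle show
that they are tight.
\end{remark}

\section{Comparison with fully connected kernels}\label{sec:fc}
In the experiments of~\cite{DFGS}, convolutional kernels were markedly more
accurate than a fully connected one. We prove a separation of this kind for
random convolutional targets. Call a learner \emph{unstructured} if its output
lies in the span of $k'(\x_1,\cdot),\dots,k'(\x_m,\cdot)$, where $k'$ is a bounded
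kernel that is unchanged when the pixels of both arguments are permuted in the
same way. This includes regression with the kernel of any fully connected
network.

\begin{theorem}\label{thm:fc}
Let the target be generated by $\cs_L$ and let the inputs be uniform. As
$L\to\infty$, an unstructured learner with fixed error $\epsilon$ needs the
following number of examples.
\begin{enumerate}
\item In case~1, at least $n^{c\ln(1/\epsilon)}$ for every sufficiently small
$\epsilon$, with $c>0$ independent of $\epsilon$.
\item In cases~2 and~3, at least $n^{\Omega(\zeta_L)}$ for every $\epsilon<1$.
This is $n^{\Omega(\ln n)}$ in case~2 and $n^{\Omega(\ln^2n)}$ for ReLU.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the standard dimension argument for kernel methods~\cite{KMS}. Let $P$ be
the projection onto the span. It is independent of $f$, and its law is invariant
under permutations of the pixels. Let $|\omega|$ be the number of nonzero
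coordinates of $\omega$. The orbit of $\omega$ under permutations has at least
$\binom n{|\omega|}$ elements. So~\eqref{eq:dimension} gives
$\E\|P\psi_\omega\|^2\le m/\binom n{|\omega|}$, and for every $j\ge1$ the error
is at least
\begin{equation}\label{eq:fc}
\Pr\big[\,j\le|\omega|\le n/2\,\big]\cdot\big(1-m(j/n)^j\big).
\end{equation}
In cases 1--3, $\Pr[|\omega|>n/2]\le2\zeta_L/n\to0$.

In cases~2 and~3, Lemma~\ref{lem:distinct} and $(\ast)$ give
$j=\Theta(\zeta_L)$ for which the probability in~\eqref{eq:fc} is at least
$(1+\epsilon)/2$. This proves the second claim.

In case~1, let $j=2^l$ be fixed and consider the first cluster of layer $l$.
Suppose that its top particle has at least two children, that the first two use
the offsets $0$ and $(1,0,\dots,0)$, and that the same holds recursively for
these two children. This event has probability at least
$((1-a_0-a_1)/F^2)^{j-1}$, and it gives $j$ leaves at distinct inputs. By
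$(\ast)$, $\Pr[|\omega|\ge j]\ge c_1^{\,j}$ for a constant $c_1\in(0,1)$. Take
the largest such $j$ with $c_1^{\,j}\ge4\epsilon$, so that
$j=\Omega(\ln(1/\epsilon))$. By~\eqref{eq:fc}, error $\epsilon$ requires
$m\ge\frac12(n/j)^j$ for large $L$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Barron}
A.~R. Barron.
\newblock \emph{Logically Smooth Density Estimation}.
\newblock PhD thesis, Stanford University, 1985.

\bibitem{Cagnetta}
F.~Cagnetta, A.~Favero, and M.~Wyart.
\newblock What can be learnt with wide convolutional neural networks?
\newblock In \emph{ICML}, 2023.

\bibitem{ChoSaul}
Y.~Cho and L.~K. Saul.
\newblock Kernel methods for deep learning.
\newblock In \emph{NIPS}, 2009.

\bibitem{DFGS}
A.~Daniely, R.~Frostig, V.~Gupta, and Y.~Singer.
\newblock Random features for compositional kernels.
\newblock \emph{arXiv:1703.07872}, 2017.

\bibitem{DFS}
A.~Daniely, R.~Frostig, and Y.~Singer.
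\newblock Toward deeper understanding of neural networks: The power of
initialization and a dual view on expressivity.
\newblock In \emph{NIPS}, 2016.

\bibitem{DSV}
A.~Daniely, N.~Srebro, and G.~Vardi.
\newblock Most neural networks are almost learnable.
\newblock In \emph{NeurIPS}, 2023.

\bibitem{DiLillo}
S.~Di Lillo, D.~Marinucci, M.~Salvi, and S.~Vigogna.
\newblock Spectral complexity of deep neural networks.
\newblock \emph{arXiv:2405.09541}, 2024.

\bibitem{FSS}
K.~Fleischmann and R.~Siegmund-Schultze.
\newblock The structure of reduced critical Galton--Watson processes.
\newblock \emph{Mathematische Nachrichten}, 79:233--241, 1977.

\bibitem{Geifman}
A.~Geifman, M.~Galun, D.~Jacobs, and R.~Basri.
\newblock On the spectral bias of convolutional neural tangent and Gaussian
process kernels.
\newblock In \emph{NeurIPS}, 2022.

\bibitem{Ghorbani}
B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari.
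\newblock Linearized two-layers neural networks in high dimension.
\newblock \emph{Annals of Statistics}, 49(2):1029--1054, 2021.

\bibitem{KMS}
P.~Kamath, O.~Montasser, and N.~Srebro.
\newblock Approximate is good enough: Probabilistic variants of dimensional and
margin complexity.
\newblock In \emph{COLT}, 2020.

\bibitem{Liang}
T.~Liang and H.~Tran-Bach.
\newblock Mehler's formula, branching process, and compositional kernels of deep
neural networks.
\newblock \emph{arXiv:2004.04767}, 2020.

\bibitem{LPP}
R.~Lyons, R.~Pemantle, and Y.~Peres.
\newblock Conceptual proofs of $L\log L$ criteria for mean behavior of branching
processes.
\newblock \emph{Annals of Probability}, 23(3):1125--1138, 1995.

\bibitem{MisMei}
T.~Misiakiewicz and S.~Mei.
\newblock Learning with convolution and pooling operations in kernel methods.
\newblock In \emph{NeurIPS}, 2022.

\bibitem{Mourtada}
J.~Mourtada and L.~Rosasco.
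\newblock An elementary analysis of ridge regression with random design.
\newblock \emph{Comptes Rendus Math\'ematique}, 360:1055--1063, 2022.

\bibitem{Novak}
R.~Novak, L.~Xiao, J.~Lee, Y.~Bahri, G.~Yang, J.~Hron, D.~A. Abolafia,
J.~Pennington, and J.~Sohl-Dickstein.
\newblock Bayesian deep convolutional networks with many channels are Gaussian
processes.
\newblock In \emph{ICLR}, 2019.

\bibitem{Opper}
M.~Opper and F.~Vivarelli.
\newblock General bounds on Bayes errors for regression with Gaussian processes.
\newblock In \emph{NIPS}, 1998.

\bibitem{Poole}
B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli.
\newblock Exponential expressivity in deep neural networks through transient
chaos.
\newblock In \emph{NIPS}, 2016.

\bibitem{Slack}
R.~S. Slack.
\newblock A branching process with mean one and possibly infinite variance.
\newblock \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte
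Gebiete}, 9:139--145, 1968.

\bibitem{Xiao}
L.~Xiao.
\newblock Eigenspace restructuring: A principle of space and frequency in neural
networks.
\newblock In \emph{COLT}, 2022.

\end{thebibliography}
\end{document}
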